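# The Whole and the Sum of Its Parts: Bounding Covert Coalitional Influence by Individual Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the commonly studied voting rules and uniformly random votes, the likelihood that $B$ voters can influence a large election grows linearly in $B$ until it saturates. We ask whether linear growth is an upper limit for all voting rules. Taken literally it is not, because a coalition may be able to steer the election into a very rare profile. We therefore study the *covert* likelihood of influence, in which a set of profiles may be flagged at the price of its probability.

Let $\delta$ be the likelihood that some single voter has the influence in question. We prove three results for arbitrary resolute rules and independent votes. No bound depends on the number of voters.

1. If the distribution is known, the covert likelihood that $B$ voters can change the winner is at most $B\delta$. The constant is optimal.
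2. If the flags must be fixed before a semi-random adversary chooses among strictly positive distributions, the factor $B$ becomes $\exp(\Theta(B))$ in the worst case, as soon as the adversary has two distributions to choose from.
3. For coalitional manipulation with a fixed number of alternatives and a known distribution, the covert likelihood is $O(\sqrt{B\delta})$ under random utility models with independent utilities, which include Impartial Culture. The exponent $1/2$ is optimal for this class. A smaller positive exponent works for all strictly positive distributions.

The main tool is a way of rerouting vote operations so that entropy becomes submodular.

## 1 Introduction

The usual argument that a small coalition cannot sway a large election has two steps. A single voter is rarely decisive, and a few voters cannot do much more than one.

The first step has been studied for a long time. The second has been confirmed rule by rule. For positional scoring rules, STV, maximin, Copeland and several other rules, Xia [21] proved that $B$ voters can change the winner, or manipulate it, with likelihood $\Theta(\min\{B/\sqrt n,1\})$. This holds under Impartial Culture and in a large class of semi-random models. Up to a constant, a coalition is worth the sum of its members.

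The same paper shows that this linearity is not automatic. The likelihood of manipulating *for the loser* grows like $B^{m-1}$, where $m$ is the number of alternatives. Both exponents come from dimensions of polyhedra in the space of histograms, so the analysis does not cover rules that are not anonymous or not polyhedral. This suggests the following question.

<p align="center"><b>Can a coalition be more influential than the sum of its members?</b></p>

The literal answer is yes. Under some rules one voter matters with probability $O(1/\sqrt n)$ while two voters almost always matter (Example 1). However, those two voters succeed only by producing a profile that sincere voters would almost never produce. We determine how much synergy remains when such conspicuous influence is discounted.

### 1.1 Our Contributions

**Conceptual contribution: covert influence.** An auditor flags a set of profiles in advance. She pays the probability that the sincere profile is flagged, plus the probability that a coalition can succeed by reporting an unflagged profile. The least possible payment is the *covert likelihood*.

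**Technical contribution: rerouting.** Random sequences of vote operations can be rerouted, keeping the distributions of their two ends, so that the entropy of the intermediate profiles is submodular (Lemma 1). This gives a subadditivity theorem (Theorem 1) and a correlation inequality for sets that are close in Hamming distance (Theorem 2).

There are three applications. In each, the rule is arbitrary and $\delta$ is the ordinary likelihood of influence for $B=1$.

- **First (Theorem 3),** for every known product distribution, the covert likelihood that $B$ voters can change the winner is at most $B\delta$. Flags can be replaced by a small change of the rule: after altering it on a set of probability at most $\eta$, the *ordinary* likelihood is at most $16B\delta/\eta$ for all $B$ at once.

- **Second (Theorem 4),** suppose one set of flags must work against the distribution adversary of the semi-random model, with strictly positive distributions. Then the bound is $\exp(O(B))\,\delta$, and exponential growth does occur whenever the adversary has at least two distributions. So the coalition size up to which covert influence is guaranteed to be small drops from order $1/\delta$ to order $\log(1/\delta)$.

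- **Third (Theorem 5),** under any known product of random utility distributions, the covert likelihood of coalitional manipulation is at most $m^2\sqrt{2(m+1)B\delta}$. The exponent is optimal for this class, and a linear bound fails even under Impartial Culture. For arbitrary strictly positive distributions we get a smaller exponent. This is a robust form of the classical fact that strategyproofness implies group strategyproofness.

## 2 Preliminaries

Let $\mathcal A=[m]$, $m\ge3$, be the set of alternatives, and let $\mathcal L(\mathcal A)$ be the set of the $q=m!$ rankings. The set of profiles is $\Omega=\mathcal L(\mathcal A)^n$, with Hamming distance $d$. A *voting rule* is any map $r:\Omega\to\mathcal A$. Budgets are positive integers.

**Margin of victory and coalitional manipulation.** The successful influences with budget $B$ are
$$I_B^{\rm MoV}=\{(P,Q):d(P,Q)\le B,\ r(P)\ne r(Q)\},$$
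$$I_B^{\rm CM}=\{(P,Q)\in I_B^{\rm MoV}: r(Q)\succ_{P_j}r(P)\text{ whenever }P_j\ne Q_j\}.$$
For $X\in\{{\rm MoV},{\rm CM}\}$, let $X(r,P,B)=1$ if $(P,Q)\in I_B^X$ for some $Q$. The *ordinary likelihood* under a distribution $\mu$ is
$$X_\mu(r,B)=\mu\{P:X(r,P,B)=1\}.$$

**Distributions.** We identify $\vec\pi=(\pi_1,\dots,\pi_n)$ with the product distribution on $\Omega$. *Impartial Culture* (IC) is the uniform distribution.

A distribution over rankings is *$\epsilon$-positive* if every ranking has probability at least $\epsilon>0$. A vector or set of distributions is $\epsilon$-positive if all its members are.

A *random utility distribution* ranks the alternatives by independent, almost surely distinct real utilities. The uniform, Plackett–Luce and Thurstone distributions are examples.

In the semi-random model [20, 21], an adversary chooses $\vec\pi\in\Pi^n$ for a given set $\Pi$. We do not consider contamination, so $\psi=0$ in the notation of [21].

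**Entropy.** $H(x)$ is the Shannon entropy of a random variable $x$. Its divergence from a reference distribution $\mu$ is $D(x)=-H(x)-\mathbb E\log\mu(x)\ge0$. The data processing inequality gives
$$
D(x)\ge\log\frac1{\mu(Z)}\ \text{ if }\Pr(x\in Z)=1,\qquad
D(x)\ge\frac12\log\frac1{4\mu(Z)}\ \text{ if }\Pr(x\in Z)\ge\frac12. \tag{1}
$$

## 3 The Covert Likelihood of Influence

We first show why the ordinary likelihood has to be adjusted.

**Example 1 (Conspicuous influence).** Fix $m$ and consider IC. Mark each profile independently with probability $n^{-3/2}$. Let alternative 2 win at marked profiles and alternative 1 elsewhere. Balls of radius one have $\Theta(n)$ profiles and balls of radius two have $\Theta(n^2)$. By Markov's inequality, some marking has ${\rm MoV}_{\rm IC}(r,1)=O(1/\sqrt n)$ and ${\rm MoV}_{\rm IC}(r,2)=1-o(1)$. Yet this rule is almost constant.

**Definition 1 (Covert likelihood).** A *cover* of $I\subseteq\Omega\times\Omega$ is a pair of sets $(U,V)$ such that every $(P,Q)\in I$ has $P\in U$ or $Q\in V$. Let
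$$\tau_\mu(I)=\min_{(U,V)\text{ covers }I}\big(\mu(U)+\mu(V)\big).$$
The covert likelihood under $\mu$, and its semi-random version, are
$$\widehat X_\mu(r,B)=\tau_\mu(I_B^X),\qquad
\widehat X_\Pi(r,B)=\min_{(U,V)\text{ covers }I_B^X}\ \sup_{\vec\pi\in\Pi^n}\big(\vec\pi(U)+\vec\pi(V)\big).$$

Here $V$ is the flagged set, and $U$ contains the profiles from which an unflagged influence is possible. Insisting on $V=\emptyset$ gives back the ordinary likelihood and the max-semi-random likelihood of [21]. Note that $\tau_\mu(I)$ is at most 1, continuous in $\mu$, and subadditive in $I$.

There is a dual description from the coalition's side. A *flow* is a nonnegative measure on $I$ whose two marginals are pointwise at most $\mu$. It is a randomized strategy that reports no profile more often than sincere voting would produce it. By the max-flow min-cut theorem, $\tau_\mu(I)$ is the largest mass of a flow. So if $\tau=\tau_\mu(I)>0$, there is a random pair $(x,y)\in I$ with
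$$\text{both laws at most }\mu/\tau,\quad\text{and hence}\quad D(x),D(y)\le\log(1/\tau). \tag{2}$$

**Example 2 (Majority).** Let $n=2k+1$, and let $r$ be the majority vote between alternatives 1 and 2 under IC. Let $p_\ell$ be the probability that exactly $\ell$ voters prefer 1. Then ${\rm MoV}_{\rm IC}(r,1)=2p_k$.

Swapping 1 and 2 in $B$ random votes that prefer 1 sends the uniform distribution on level $\ell$ to the uniform distribution on level $\ell-B$. For $k<\ell\le k+B$, send mass $\min\{p_\ell,p_{\ell-B}\}$ in both directions. For fixed $B$ and $n\to\infty$, this flow shows that
$$\widehat{\rm MoV}_{\rm IC}(r,B)\ge(1-o(1))\,B\cdot{\rm MoV}_{\rm IC}(r,1).$$

**Generality and limitations.** Definition 1 makes no assumption on the rule. It is information-theoretic, and we do not claim that good flags can be found efficiently. For MoV, we show that flagged profiles can be assigned winners, which gives bounds on the ordinary likelihood of a nearby rule. We prove no such statement for CM.

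## 4 Coalitional Influence Problems as Rerouting Problems

Suppose a coalition changes the winner, and let its members act one at a time. Somewhere along the way, a single voter is decisive. This would prove a linear bound if the intermediate profiles were as spread out as the two ends. But many paths may pass through the same few decisive profiles, so we have to reroute them.

As in [21], we treat vote operations as vectors.

**Definition 2 (Cubes).** A *cube* with $L$ slots is a tuple $(x;e_1,\dots,e_L)$ of vectors. Its *vertices* are $x_S=x+\sum_{t\in S}e_t$ for $S\subseteq[L]$. Its *ends* are $x_\emptyset$ and $x_{[L]}$. Its *length* is the number of nonzero steps $e_t$.

If two cubes have the same vertex $x_S$, their *$S$-splice* takes the starting point and the steps in $S$ from the first cube, and the remaining steps from the second.

A finite family $\mathcal W$ of cubes is *closed* if every splice of two members either belongs to $\mathcal W$ or has the same ends as a member that is strictly shorter than the splice.

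A *cost* for $\mathcal W$ is a function of two points that satisfies the triangle inequality, with equality on $(x_\emptyset,x_S,x_{[L]})$ for every member and every $S$. The zero function is a cost.

**Example 3 (Operations).** Identify each point of a finite product $\prod_j\Omega_j$ with its indicator vector. The *operation* $(j:u\to v)$, where $u\ne v$, is the vector that changes coordinate $j$ from $u$ to $v$.

Given sets of operations $O_1,\dots,O_L$, consider the cubes with $e_t\in O_t\cup\{0\}$ whose nonzero steps are applicable to $x$ and act on distinct coordinates. This family is closed provided that
$$(j:u\to v)\in O_s,\quad (j:v\to w)\in O_t,\quad u\ne w\quad\Longrightarrow\quad(j:u\to w)\in O_s\cup O_t. \tag{3}$$
Indeed, a splice can leave the family only by using a coordinate in both of its halves. Each such pair of operations can be merged or cancelled. We call $O$ *transitive* if (3) holds with $O_s=O_t=O$.

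For these cubes and a product distribution $\mu$, the quantity $\log\mu(x_S)$ is a constant plus a sum of contributions of the slots in $S$. So if $H(x_S)$ is submodular, then $D(x_S)$ is supermodular.

**Lemma 1 (Rerouting).** *Let $\mathcal W$ be a closed family with a cost. Any random member of $\mathcal W$ can be replaced by another such that:*

1. *each end has the same law as before;*
2. *the expected cost between the ends does not increase;*
3. *$S\mapsto H(x_S)$ is submodular;*
4. *if $\mathcal W$ is invariant under permutations of the slots, the law of $x_S$ depends only on $|S|$.*

**Proof sketch.** Minimize cost, then minimize length, then maximize entropy. At the optimum, the steps before any vertex and the steps after it are independent given that vertex. Submodularity follows from an entropy identity on each two-dimensional face. The full proof is in Appendix A. $\square$

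The lemma preserves the laws of the ends but not their pairing. We will therefore fix the source and target sets before applying it.

## 5 Solving the Rerouting Problems

### 5.1 Complementary Source and Target

Let $\Gamma\subseteq\Omega$ and let $O$ be a set of operations. Write $I_B(\Gamma,O)$ for the set of pairs $(P,Q)$ such that $P\in\Gamma$, $Q\notin\Gamma$, and $Q$ arises from $P$ by at most $B$ operations in $O$ on distinct voters.

**Theorem 1 (Subadditivity).** *Let $\Gamma\subseteq\Omega$, let $O$ be transitive, and put $\tau(B)=\tau_\mu(I_B(\Gamma,O))$.*

*(a) If $\mu$ is a product distribution, then $\tau(B+B')\le\tau(B)+\tau(B')$. In particular, $\tau(B)\le B\,\tau(1)$.*

*(b) If $\mu$ is a finite mixture of $\epsilon$-positive product distributions, then $\tau(B)\le B\epsilon^{-2B}\,\tau(1)$.*

**Proof sketch.** After rerouting, divergence is convex along the path, so an intermediate profile cannot be confined to a small set. That profile lies either in $\Gamma$ or outside it, so one of the two parts of the path is itself a successful influence. The full proof is in Appendix B.1. $\square$

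The last step uses that the target is the complement of the source. Manipulation for the loser does not have this form, which is consistent with its superlinear growth in [21].

### 5.2 Two Winning Sets

Manipulation from $a$ to $b$ does not have this form either, because a third alternative may win on the way. We need a second tool.

An *$a$-operation* replaces a vote $R$ by a vote $R'$ such that every alternative below $a$ in $R$ is also below $a$ in $R'$. These operations form a transitive set $O_a$. Let $N_a^L(\Gamma)$ be the set of profiles reachable from $\Gamma$ by at most $L$ of them.

**Theorem 2 (Nearby sets meet).** *Let $a\ne b$ and $\Gamma_a,\Gamma_b\subseteq\Omega$. Let $J$ consist of the pairs $(P,Q)\in\Gamma_a\times\Gamma_b$ such that $d(P,Q)\le B$ and every voter with $a\succ b$ in $P$ has $a\succ b$ in $Q$. Put $\tau=\tau_{\vec\pi}(J)$ and $Z_L=N_a^L(\Gamma_a)\cap N_b^L(\Gamma_b)$.*

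*(a) If every $\pi_j$ is a random utility distribution, then $\vec\pi(Z_L)\ge\tau^2$ for $L=(m+1)B$.*

*(b) If $\vec\pi$ is $\epsilon$-positive, then $\vec\pi(Z_L)\ge\tau^\kappa/4$ for $L=4qB$ and $\kappa=16(q/\epsilon)^2$.*

**Proof sketch.** Represent each vote by ordered coordinates, so that raising a coordinate is an $a$-operation, and is also a $b$-operation unless it changes the order of $a$ and $b$. Reroute with separate slots for upward and downward steps, and take the upward steps first. The resulting vertex has small divergence. In (a) the coordinates are independent. In (b) they are correlated Gaussians, and the error caused by the correlation is controlled by averaging over all vertices of the cube. The full proof is in Appendix B.2. $\square$

## 6 Applications: Coalitions versus Individuals

**The first application** concerns the margin of victory under a known distribution. It needs no positivity assumption.

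**Theorem 3 (No covert synergy).** *Let $r$ be any rule, let $\vec\pi$ be any product distribution, and put $\delta={\rm MoV}_{\vec\pi}(r,1)$.*

*(a) For every $B$, $\ \widehat{\rm MoV}_{\vec\pi}(r,B)\le B\delta$.*

*(b) For every $L\ge1$ there is a rule $r'$, depending on $\vec\pi$ and $L$, such that $\vec\pi(r'\ne r)\le4L\delta$ and ${\rm MoV}_{\vec\pi}(r',B)\le16B\delta$ for all $B\le L$.*

Part (a) applies Theorem 1 to each winning set. Part (b) extends the rule outward from the uncovered profiles and stops at a well-chosen distance. The proof is in Appendix C.1. By Example 2, the constant in (a) is optimal.

**Corollary 1.** *In the setting of Theorem 3, for every $\eta\in(0,1]$ there is a rule $r'$ such that $\vec\pi(r'\ne r)\le\eta$ and ${\rm MoV}_{\vec\pi}(r',B)\le16B\delta/\eta$ for all $B$.*

**Proof.** Take $L=\lfloor\eta/(4\delta)\rfloor$, keeping $r$ if this is zero and taking $L=n$ if $\delta=0$. When $\delta>0$, the claimed bound exceeds 1 for $B>L$. $\square$

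Thus, under a given product distribution, any rule that satisfies the $O(1/\sqrt n)$ bound for one voter is close to a rule that satisfies the $O(B/\sqrt n)$ bound of [21] for every $B$.

**The second application** asks for flags, or a modified rule, that work for all choices of the distribution adversary.

**Theorem 4 (Exponential synergy in the semi-random model).** *Let $\Pi$ be $\epsilon$-positive, and write $\delta(r)=\sup_{\vec\pi\in\Pi^n}{\rm MoV}_{\vec\pi}(r,1)$.*

*(a) Every rule satisfies $\widehat{\rm MoV}_\Pi(r,B)\le2B\epsilon^{-2B}\delta(r)$. Moreover, for each $B$ there is one rule $r'$ with*
$$\sup_{\vec\pi\in\Pi^n}\ \Pr_{P\sim\vec\pi}\big(r'(P)\ne r(P)\text{ or }{\rm MoV}(r',P,B)=1\big)\le4B\epsilon^{-4B}\delta(r). \tag{4}$$

*(b) If $|\Pi|\ge2$, then for every sufficiently large $B$ there are $n$ and a rule $r$ such that $\delta(r)\le\exp(-\Omega(B))$ and $\widehat{\rm MoV}_\Pi(r,B)\ge1/3$. For this rule, the left side of (4) is at least $1/6$ for every $r'$. The constants depend only on $\Pi$.*

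**Proof sketch.** Part (a) combines Theorem 1(b) with the minimax theorem. In (b), many voters jointly select one of many committees of size $B$. The selected committee decides, unless too many committees are nearly tied. The adversary therefore cannot make a single voter matter, but she can make a change of the whole committee look typical. The full proof is in Appendix C.2. $\square$

**The third application** takes incentives into account.

**Theorem 5 (Individual and coalitional manipulation).** *Let $r$ be any rule and put $\delta={\rm CM}_{\vec\pi}(r,1)$.*

*(a) If every $\pi_j$ is a random utility distribution, then*
$$\widehat{\rm CM}_{\vec\pi}(r,B)\le m^2\sqrt{2(m+1)B\delta}.$$

*(b) If $\vec\pi$ is $\epsilon$-positive, then $\widehat{\rm CM}_{\vec\pi}(r,B)\le m^2(32qB\delta)^{1/\kappa}$, where $\kappa=16(q/\epsilon)^2$.*

*(c) For $m=3$ and $n=B=2k$, there is a rule with the following two properties.*

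- *Under some product of random utility distributions, $\delta\le(k+1)4^{-k}$ and $\widehat{\rm CM}(r,B)\ge2^{-k-1}$.*
- *Under IC, $\delta\le(k+1)4^{-k}$ and $\widehat{\rm CM}(r,B)\ge(1-o(1))3^{-k}$ as $k\to\infty$.*

**Proof sketch.** An $a$-operation that unseats the winner $a$ exposes a single-voter manipulation. By Theorem 1, most of each winning set can be enlarged by $O(B)$ such operations while adding little probability. The enlarged sets have small overlaps, so Theorem 2 rules out a large flow between them. The full proof is in Appendix C.3. $\square$

By (c), the exponent in (a) cannot be increased, and incentives allow a synergy that Theorem 3 excludes for MoV. Still, for fixed $m$ (and fixed $\epsilon$ in (b)), coalitions of size $o(1/\delta)$ have vanishing covert likelihood of manipulation.

## 7 Related Work and Discussions

**Likelihood as a function of coalition size.** Pritchard and Wilson [17] treat positional scoring rules, and Mossel, Procaccia and Rácz [12] treat generalized scoring rules, both at $B=\Theta(\sqrt n)$. Xia [21] gives tight orders for variable $B$. These results use the polyhedral structure of the rule. Liu and Moitra [10] design a particular rule that resists coalitions under Mallows models. We are not aware of an earlier comparison between $B$ voters and one voter that holds for arbitrary rules and is independent of $n$.

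**Strategyproofness.** On the full domain, strategyproofness implies group strategyproofness; see [14] for the underlying monotonicity property and [2] for other domains. Theorem 5 follows the outline of the classical proof, which moves $a$ and $b$ upward in two profiles until the profiles coincide.

Quantitative Gibbard–Satterthwaite theorems [5, 13] show that a rule is close to a strategyproof one if $\delta$ is below an inverse polynomial in $n$. No such conclusion is possible once $\delta$ reaches the $\Theta(1/\sqrt n)$ of plurality. Theorem 5 is informative whenever $B\delta$ is small.

**Routing.** The closest predecessor of Theorem 1 comes from monotonicity testing. Chakrabarty and Seshadhri [3, Lemma 2.5] use the Lehman–Ron theorem [8] (see also [4]) to turn a maximum matching of violated pairs into a matching of violated edges. They lose a constant times the average length. Their argument has the shape of Theorem 1(a) for upward operations on the uniform Boolean cube.

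Disjoint paths also appear in Ruzsa's proof of Plünnecke's inequality [18], which suggested our approach. Our use of different kinds of slots parallels the version for different summands [6]. Theorem 1(a) gives exact subadditivity for all product distributions and all transitive sets of operations.

**Entropy and correlation.** Convexity of entropy along discrete interpolations is studied in [9, 16, 19]. In particular, the Markov property of entropy-optimal paths is a standard feature of Schrödinger bridges [9, 19]. Submodularity of the entropy of independent sums goes back to [7], and [15] gives entropic proofs of Plünnecke–Ruzsa inequalities. Without the restriction to $O(B)$ operations, bounds like those in Theorem 2 follow from the four functions theorem [1] and from reverse hypercontractivity [11].

**Technical novelty.** Lemma 1 controls all vertices of a cube at once while respecting hard budgets. It lets Theorem 2 keep the meeting point within $O(B)$ operations of both sets, with no loss in probability depending on $B$ or $n$. We have not found this local form in the literature.

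## 8 Summary and Future Work

For changing the winner under a known product distribution, a covert coalition is worth at most the sum of its members, whatever the rule. With incentives, the bound becomes a square root under random utility models. Against a distribution adversary, the synergy can be exponential.

Three questions remain open.

- **Removing the flags:** can flagged profiles be assigned winners in Theorem 5, as they can in Theorem 3(b)?
- **Sharper exponents:** for $m=3$ under IC, the best exponent of $B\delta$ lies between $1/2$ and $\log_43$. We have not tried to optimize $\kappa$.
- **Anonymous rules:** the rule in Theorem 4(b) is not anonymous. Does anonymity restore the linear bound against the adversary?

## Appendix A: Materials for Section 4

### Proof of Lemma 1

The distributions on $\mathcal W$ with the prescribed end laws form a nonempty polytope. Take the face that minimizes expected cost. Within it, take the face $\mathcal F$ that minimizes expected length. Choose the unique distribution of maximum entropy in $\mathcal F$.

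Properties 1 and 2 hold by construction. Property 4 follows from uniqueness, because permuting slots changes neither the ends nor the length.

**Step 1: conditional independence.** Fix $S$. Draw two copies of the random cube that share $x_S$ and are conditionally independent given it, and form their $S$-splice.

Each half of the splice has its original joint law with $x_S$. So the end laws and the expected length are unchanged. The expected cost does not increase, by the triangle inequality for the splice and equality for the original cube.

Suppose the splice leaves $\mathcal W$ with positive probability. Replace those outcomes by shorter members with the same ends. This gives a feasible distribution of minimum cost and smaller expected length, a contradiction. Hence the law of the splice lies in $\mathcal F$.

The entropy of the splice exceeds that of the original cube by the conditional mutual information
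$$\mathbb I\big((e_t)_{t\in S}\,;\,(e_t)_{t\notin S}\mid x_S\big).$$
By maximality, this quantity is zero for every $S$.

**Step 2: submodularity.** Let $s,t\notin S$ be distinct. Put $e=e_s$, $f=e_t$, and
$$w=x_S,\qquad z=w+e,\qquad z'=w+f,\qquad y=w+e+f.$$
For each of these four vertices $v$,
$$\mathbb I(e;f\mid v)=H(v,e)+H(v,f)-H(v)-H(v,e,f).$$
The last term is the same for all four. Also $H(w,e)=H(z,e)$, $H(y,e)=H(z',e)$, $H(w,f)=H(z',f)$ and $H(y,f)=H(z,f)$. Therefore
$$H(z)+H(z')-H(w)-H(y)=\mathbb I(e;f\mid w)+\mathbb I(e;f\mid y)-\mathbb I(e;f\mid z)-\mathbb I(e;f\mid z').$$
The last two terms vanish by Step 1, so the left side is nonnegative. This is the local criterion for submodularity. $\square$

## Appendix B: Materials for Section 5

### B.1 Proof of Theorem 1

Let $(U,V)$ and $(U',V')$ be optimal covers for budgets $B$ and $B'$, and put $L=B+B'$. Let $I'$ consist of the pairs $(x,y)\in I_L(\Gamma,O)$ with $x\notin U$ and $y\notin V'$. With $\sigma=\tau_\mu(I')$ we have
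$$\tau(L)\le\mu(U)+\mu(V')+\sigma. \tag{5}$$
It remains to bound $\sigma$, which we may assume is positive.

Take a random pair in $I'$ as in (2). View it as a cube of Example 3 with $O_1=\dots=O_L=O$, and apply Lemma 1 with zero cost. Call the new ends $x,y$, and put $z=x_{[B]}$.

We still have $x\in\Gamma\setminus U$ and $y\notin\Gamma\cup V'$. If $z\notin\Gamma$, then $(x,z)\in I_B(\Gamma,O)$, so $z\in V$. If $z\in\Gamma$, then $(z,y)\in I_{B'}(\Gamma,O)$, so $z\in U'$. By (1),
$$e^{-D(z)}\le\mu(V)+\mu(U'). \tag{6}$$
Properties 3 and 4 of Lemma 1 make $H(x_{[k]})$ concave in $k$. Hence
$$H(z)\ge\frac{B'}LH(x)+\frac BLH(y).$$

**(a)** For a product distribution, $\mathbb E\log\mu(x_{[k]})$ is affine in $k$, by Example 3 and property 4. So
$$D(z)\le\frac{B'}LD(x)+\frac BLD(y)\le\log\frac1\sigma.$$
Now (6) gives $\sigma\le\mu(V)+\mu(U')$, and (5) gives subadditivity.

**(b)** Take $B'=1$. Changing one vote changes $\log\mu$ by at most $\log(1/\epsilon)$. Since $d(x,z)\le B$ and $d(z,y)\le1$,
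$$\log\mu(z)\ge\frac1L\log\mu(x)+\frac BL\log\mu(y)-\frac{2B}L\log\frac1\epsilon.$$
Thus $D(z)\le\log(1/\sigma)+2\log(1/\epsilon)$. By (5) and (6), $\tau(B+1)\le\epsilon^{-2}(\tau(B)+\tau(1))$. Induction on $B$ finishes the proof. $\square$

### B.2 Proof of Theorem 2

Assume $\tau>0$. The sets $J$ and $Z_L$ do not depend on the distribution, so both sides of each inequality are continuous in $\vec\pi$.

In both parts we write vote $j$ as $\Phi_j(\omega)$, where $\omega$ is a vector ordered coordinatewise. The *bit* of $\omega$ is 1 if $a\succ b$ in $\Phi_j(\omega)$, and 0 otherwise. The representation will have the following property.

> **(★)** If $\omega\le\omega'$, then $\Phi_j(\omega')$ equals $\Phi_j(\omega)$ or arises from it by an $a$-operation. If the two bits are also equal, the same holds with $b$ in place of $a$.

**Lifting.** Let $\mu=\prod_j\mu_j$ be a finitely supported distribution whose image under $\Phi=(\Phi_j)_j$ is $\vec\pi$. Take $(P,Q)\in J$ as in (2). Independently for each voter, draw preimages of $P_j$ and $Q_j$ from the corresponding conditional laws of $\mu_j$. Use the same preimage when $P_j=Q_j$.

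The resulting points $x,y$ have laws at most $\mu/\tau$. They differ for at most $B$ voters, and no bit decreases from $x$ to $y$.

#### Part (a)

**Step 1: representation.** By rounding, truncation and continuity, we may assume that each voter's utilities $u_c$ have finite, pairwise disjoint supports. Use the following $m+1$ independent coordinates:

- $-u_c$ for each $c\ne a,b$;
- a bit $\beta$, distributed as the indicator of $u_a>u_b$;
- two uniform variables $s,t\in(0,1)$.

Let $u_a$ be the $s$-quantile of its law given $\beta$. Let $u_b$ be the $t$-quantile of its law conditioned to lie below this value of $u_a$ if $\beta=1$, and above it if $\beta=0$. This gives the correct joint law.

For fixed $\beta$, both $u_a$ and $u_b$ are nondecreasing in $s$ and $t$. The law of $u_a$ given $\beta=1$ is a reweighting of its original law by a nondecreasing function. Given $\beta=0$, the reweighting is nonincreasing. So raising $\beta$ does not lower $u_a$, and it puts $b$ below $a$. This proves (★).

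The utilities are step functions of $s$ and $t$, so we may replace these two coordinates by finite chains. We discard coordinate values of probability zero.

**Step 2: rerouting.** The lifted points differ in at most $L=(m+1)B$ coordinates. Use Example 3 with $2L$ slots. The first $L$ slots allow all operations that raise a coordinate. The last $L$ allow all operations that lower a coordinate other than a bit. Condition (3) holds.

Apply Lemma 1 with zero cost, call the new ends $x,y$, and put $z=x_{[L]}$. Supermodularity and nonnegativity of $D$ give
$$D(z)\le D(x)+D(y)\le2\log(1/\tau).$$
The point $z$ lies above both $x$ and $y$, differs from each in at most $L$ coordinates, and has the same bits as $y$. By (★), $\Phi(z)\in Z_L$. Now (1) gives $\vec\pi(Z_L)\ge\tau^2$.

#### Part (b)

**Step 1: representation.** Put $\alpha=\epsilon/q$ and $\rho=\cos\alpha$. Let $(g,g')$ be standard Gaussians with correlation $-\rho$. List the rankings as $R_1,\dots,R_q$, starting with the $q/2$ rankings that have $b\succ a$.

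For a probability vector $p$, split $\mathbb R$ into consecutive intervals of Gaussian measures $p_1,\dots,p_q$. Let $k$ and $l$ be the indices of the intervals containing $g$ and $-g'$. Define the vote as follows.

- If $k=l$, the vote is $R_k$.
- If $k>l$, then $a$ and $b$ occupy the first two places.
- If $k<l$, then $a$ and $b$ occupy the last two places.

In the last two cases, $a\succ b$ exactly when $k>q/2$, and the other alternatives appear in a fixed order. In all three cases the bit is the indicator of $k>q/2$.

To check (★), raise $(g,g')$. If $(k,l)$ is unchanged, so is the vote. Otherwise $k-l$ strictly increases. Then either $a,b$ were in the last two places before, or they are in the first two places afterwards. The bit does not decrease, so (★) follows.

We next choose $p$ so that the vote has law $\pi_j$. Write $g=G+G'$ and $-g'=G-G'$, where $G,G'$ are independent centered Gaussians with standard deviations $\cos(\alpha/2)$ and $\sin(\alpha/2)$. A threshold $\theta$ separates $g$ from $-g'$ only if $|G-\theta|\le|G'|$. Bounding the density of $G$, this has probability at most $\tan(\alpha/2)\le\alpha$. Hence $\Pr(k\ne l)\le q\alpha=\epsilon$.

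So the law $\Psi(p)$ of the vote is within $\epsilon$ of $p$ in every coordinate. It is also continuous in $p$. The map $p\mapsto\pi_j+p-\Psi(p)$ therefore sends the simplex into itself. By Brouwer's theorem, $\Psi(p)=\pi_j$ for some $p$.

**Step 2: discretization.** On $\mathbb R^{2n}$ define the quadratic form
$$F(x)=\sum_{j=1}^n\frac{g_j^2+g_j'^2+2\rho g_jg_j'}{2(1-\rho^2)},$$
and write $F(\cdot,\cdot)$ for its symmetric bilinear form. Let $\mu_h$ be proportional to $e^{-F}$ on the grid
$$\Lambda=\big(h\mathbb Z\cap[-h^{-1/2},h^{-1/2}]\big)^{2n}.$$
Let $\vec\pi_h$ be its image under $\Phi$, and put $\tau_h=\tau_{\vec\pi_h}(J)$. As $h\to0$ with everything else fixed, $\vec\pi_h\to\vec\pi$ and $\tau_h\to\tau$. From now on divergences are taken from $\mu_h$, and we lift a pair for $\vec\pi_h$.

**Step 3: rerouting.** Let $K=\lceil4nh^{-3/2}\rceil$. Let $\mathcal W$ consist of the cubes with $2K$ slots that satisfy these conditions:

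- both ends lie in $\Lambda$, and no bit decreases from the first end to the second;
- each of the first $K$ steps is zero or raises one coordinate by $h$;
- each of the last $K$ steps is zero or lowers one coordinate by $h$;
- no coordinate moves in both directions.

Every vertex of such a cube lies coordinatewise between its ends, and so do its bits. A splice can therefore violate only the last condition. In that case, cancelling opposite steps gives a shorter member. So $\mathcal W$ is closed.

The interval indices are monotone functions of single coordinates. Hence
$${\rm cost}(x,y)=\sum_j\big(|k_j(x)-k_j(y)|+|l_j(x)-l_j(y)|\big)$$
is a cost for $\mathcal W$. The lifted pair forms the ends of a member of $\mathcal W$ and has cost at most $2qB$.

Apply Lemma 1 and call the new ends $x,y$. Then
$$\mathbb E\,{\rm cost}(x,y)\le2qB,\qquad \Delta:=D(x)+D(y)\le2\log(1/\tau_h).$$

**Step 4: the divergence of the top vertex.** Put $u_S=\sum_{t\in S}e_t$ and $v=y-x$. Since $F$ is quadratic,
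$$F(x_S)+F(x_{S^c})-F(x)-F(y)=-2F(u_S,u_{S^c}).$$
Together with submodularity of entropy, this gives
$$0\le D(x_S)+D(x_{S^c})\le\Delta-2\,\mathbb EF(u_S,u_{S^c})\qquad\text{for every }S. \tag{7}$$

The average of $F(u_S,u_{S^c})$ over all $S\subseteq[2K]$ is $\frac14\big(F(v)-\sum_tF(e_t)\big)$. Also $\sum_tF(e_t)=O(Kh^2)=o(1)$. Averaging (7) therefore yields
$$\mathbb EF(v)\le2\Delta+o(1).$$

Now take $S=[K]$, and put $z=x_{[K]}$. The vectors $u_S$ and $-u_{S^c}$ are the positive and negative parts of $v$. They have disjoint supports, so only the cross terms of $F$ contribute:
$$-2F(u_S,u_{S^c})\le\frac{\rho\,\|v\|_2^2}{2(1-\rho^2)}\le\frac\rho{1-\rho}F(v).$$
Using (7) again, and $\frac{1+\rho}{1-\rho}=\cot^2(\alpha/2)\le4/\alpha^2$, we obtain
$$D(z)\le\frac{1+\rho}{1-\rho}\,\Delta+o(1)\le\frac8{\alpha^2}\log\frac1{\tau_h}+o(1).$$

**Step 5: conclusion.** By Markov's inequality, ${\rm cost}(x,y)\le4qB=L$ with probability at least $1/2$. On this event, $\Phi(z)$ differs from each of $\Phi(x)$ and $\Phi(y)$ in at most $L$ votes.

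The point $z$ is the coordinatewise maximum of $x$ and $y$, and it has the bits of $y$. So on the same event, (★) gives $\Phi(z)\in Z_L$. By (1), $\vec\pi_h(Z_L)\ge e^{-2D(z)}/4$. Letting $h\to0$ gives
$$\vec\pi(Z_L)\ge\tau^{16/\alpha^2}/4=\tau^\kappa/4.\qquad\square$$

## Appendix C: Materials for Section 6

### C.1 Proof of Theorem 3

**(a)** Let $O$ be the set of all operations. Then $I_B^{\rm MoV}=\bigcup_aI_B(r^{-1}(a),O)$. Let $\delta_a$ be the probability that $r(P)=a$ and ${\rm MoV}(r,P,1)=1$. Taking $V=\emptyset$ shows that $\tau_{\vec\pi}(I_1(r^{-1}(a),O))\le\delta_a$. By Theorem 1(a),
$$\widehat{\rm MoV}_{\vec\pi}(r,B)\le\sum_aB\delta_a=B\delta.$$

**(b)** Take an optimal cover $(U,V)$ for budget $4L$, and put $G=\Omega\setminus(U\cup V)$. Then $\vec\pi(G^c)\le4L\delta$. Any two profiles of $G$ within distance $4L$ have the same winner. If $G$ is empty, a constant rule works, so assume it is not.

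Let $f(P)=d(P,G)$. For $t\in\{L,\dots,2L-1\}$, let $r_t(P)$ be the winner at a nearest point of $G$ if $f(P)\le t$, and alternative 1 otherwise. Each $r_t$ agrees with $r$ on $G$.

Two adjacent profiles with $f\le t$ have nearest points within distance $2t+1<4L$, so they receive the same winner. Thus $r_t$ can change only between adjacent profiles with $f$-values $t$ and $t+1$. It follows that
$${\rm MoV}(r_t,P,B)=1\quad\Longrightarrow\quad f(P)\in\{t-B+1,\dots,t+B\}.$$
For $B\le L$, this interval consists of $2B$ positive integers and contains $t$.

Suppose no $r_t$ works. Then each $t$ lies in an interval $T$ of positive integers with $\vec\pi(f\in T)>8\delta|T|$. Choose a minimal subfamily of these intervals that covers $\{L,\dots,2L-1\}$. Its total length is at least $L$, and no integer lies in three of its members. Hence $2\vec\pi(G^c)>8\delta L$, a contradiction. $\square$

### C.2 Proof of Theorem 4

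**(a)** Put $w=B\epsilon^{-2B}\delta(r)$. Every finite mixture $\mu$ of members of $\Pi^n$ satisfies ${\rm MoV}_\mu(r,1)\le\delta(r)$. The argument of C.1(a), with Theorem 1(b), gives $\tau_\mu(I_B^{\rm MoV})\le w$.

There are finitely many covers. By the minimax theorem, there is a random cover $(U,V)$ with $\mathbb E[\vec\pi(U)+\vec\pi(V)]\le w$ for every $\vec\pi\in\Pi^n$. Put
$$U^*=\{P:\Pr(P\in U)\ge\tfrac12\},\qquad V^*=\{Q:\Pr(Q\in V)\ge\tfrac12\}.$$
This is a cover, and $\vec\pi(U^*)+\vec\pi(V^*)\le2w$ for every $\vec\pi$.

For (4), take such a cover for budget $2B$, and put $G=\Omega\setminus(U^*\cup V^*)$. If $G$ is empty, (4) is trivial. Otherwise let $r'$ elect the winner at a nearest point of $G$. If $P\in G$ and $d(P,Q)\le B$, then every nearest point to $Q$ is within $2B$ of $P$. So $r'(Q)=r(P)=r'(P)$. The event in (4) is therefore contained in $U^*\cup V^*$.

**(b)** Choose $\pi^0,\pi^1\in\Pi$ and a set $\mathcal R$ of rankings with $p_0=\pi^0(\mathcal R)<\pi^1(\mathcal R)=p_1$. The *count* of a group of voters is the number of its votes in $\mathcal R$. Put $\ell=\lceil B(p_0+p_1)/2\rceil$.

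A *committee* has $B$ voters. Its *verdict* is alternative 1 if its count is at least $\ell$, and alternative 2 otherwise. It is *critical* if its count is $\ell-1$ or $\ell$.

By Hoeffding's inequality, there is a positive $\eta=\exp(-\Omega(B))$ that bounds both the probability of a count at least $\ell-1$ under $(\pi^0)^B$ and the probability of a count at most $\ell$ under $(\pi^1)^B$.

*The rule.* Take $M$ disjoint committees, where $M$ is sufficiently large in terms of $\eta$. Let $C$ be the number of critical committees. Add a separate group of *selectors* with count $Y$, and put
$$T=1+(\lfloor Y/M\rfloor\bmod M).$$
Each selector votes in $\mathcal R$ with probability in $[\epsilon,1-\epsilon]$. As selectors are added, the nontrivial Fourier coefficients of $Y\bmod M^2$ therefore tend to zero, uniformly over the adversary's choices. Take enough selectors that every residue has probability at most $2/M^2$. Then $\Pr(T=i)\le2/M$ for every $i$.

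Say that the *gate is open* if $C\le\eta(2M+T)$. The rule returns the verdict of committee $T$ if the gate is open, and alternative 1 otherwise.

*One voter.* Fix $\vec\pi\in\Pi^n$, so that $T$ is independent of the committees. A single voter can change the winner only in the following cases.

- A selector can change $T$. This requires $Y\equiv0$ or $-1\pmod M$, which has probability at most $4/M$.
- A committee member can change the state of the gate. This requires $|C-\eta(2M+T)|\le1$. Given $C$, at most $2/\eta+1$ values of $T$ qualify, so the probability is at most $(2/\eta+1)\cdot2/M$.
- The gate is open and committee $T$ is critical. An open gate implies $C\le3\eta M$, so the probability is at most $6\eta$.

For large $M$, this gives $\delta(r)\le7\eta$.

*$B$ voters.* Let $\mu$ be the mixture in which the selectors use $\pi^0$ and each committee, by an independent fair coin, uses $\pi^0$ throughout or $\pi^1$ throughout. Under $\mu$, the committees are i.i.d. and independent of $T$.

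Draw $P\sim\mu$, and obtain $Q$ by redrawing committee $T$ together with its coin. Then $Q\sim\mu$ and $d(P,Q)\le B$. By the law of large numbers, the gate is open at both profiles with probability tending to 1 as $M\to\infty$. The two verdicts differ with probability at least $(1-\eta^2)/2$.

So for large $B$ and $M$, we have $(P,Q)\in I_B^{\rm MoV}$ with probability at least $1/3$. Every cover then satisfies $\mu(U)+\mu(V)\ge1/3$, and the same inequality holds for some $\vec\pi$ in the mixture.

Finally, given any $r'$, let $U$ be the event in (4). Then $(U,U)$ covers $I_B^{\rm MoV}$, so $\vec\pi(U)\ge1/6$ for some $\vec\pi$. $\square$

### C.3 Proof of Theorem 5

**(a) and (b).** Let $\mathcal M$ be the set of profiles that a single voter can manipulate.

Suppose an $a$-operation of voter $j$ leads from $P$ with $r(P)=a$ to $Q$ with $r(Q)=c\ne a$. If $c\succ_{P_j}a$, then $P\in\mathcal M$. Otherwise $a\succ_{Q_j}c$, and $Q\in\mathcal M$. Hence
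$$\big(\mathcal M\cap r^{-1}(a),\ \mathcal M\setminus r^{-1}(a)\big)$$
covers $I_1(r^{-1}(a),O_a)$ with total weight $\delta$.

Take $L$ from the relevant part of Theorem 2. By Theorem 1(a), $I_L(r^{-1}(a),O_a)$ has a cover $(U_a,V_a)$ of total weight at most $L\delta$. Put $\Gamma_a=r^{-1}(a)\setminus U_a$.

Every profile in $N_a^L(\Gamma_a)$ either elects $a$ or lies in $V_a$. So for $a\ne b$,
$$\vec\pi\big(N_a^L(\Gamma_a)\cap N_b^L(\Gamma_b)\big)\le\vec\pi(V_a\cup V_b)\le2L\delta.$$
Let $J_{ab}$ be the relation of Theorem 2. That theorem gives $\tau_{\vec\pi}(J_{ab})\le\lambda$, where $\lambda=\sqrt{2L\delta}$ in case (a) and $\lambda=(8L\delta)^{1/\kappa}$ in case (b).

Now let $(P,Q)\in I_B^{\rm CM}$, with $r(P)=a$ and $r(Q)=b$. Voters who prefer $a$ to $b$ do not change their votes. So $P\in U_a$, or $Q\in U_b$, or $(P,Q)\in J_{ab}$. Therefore
$$\widehat{\rm CM}_{\vec\pi}(r,B)\le2mL\delta+m(m-1)\lambda.$$
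If $\lambda\le1$, then $2L\delta\le\lambda$ and the right side is at most $m^2\lambda$. If $\lambda>1$, the bound $m^2\lambda$ is trivial. Substituting $L$ proves both statements.

**(c)** Call the alternatives $a,b,c$, and write $abc$ for $a\succ b\succ c$. Split the voters into two groups of size $k$. Elect $a$ if all of group 1 prefer $a$ to $c$. Otherwise elect $b$ if all of group 2 prefer $b$ to $c$. Otherwise elect $c$.

A voter in group 2 can affect only the choice between $b$ and $c$, and cannot gain by lying. If group 2 is not unanimous for $b$ over $c$, the same is true of group 1 and the choice between $a$ and $c$. So a single-voter manipulation requires unanimity in group 2 and at most one dissenter in group 1. Under both distributions below, the relevant comparisons are independent fair coins. Hence $\delta\le(k+1)4^{-k}$.

*Random utilities.* Let group 1 vote uniformly in $\{bac,bca\}$ and group 2 uniformly in $\{bca,cba\}$. Each is a random utility distribution with one constant utility and two i.i.d. utilities.

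Every voter prefers $b$ to $a$. So every pair of supported profiles with winners $a$ and $b$, in that order, belongs to $I_{2k}^{\rm CM}$. The two winning sets have probabilities $2^{-k}$ and $2^{-k}(1-2^{-k})$. This gives a flow of mass at least $2^{-k-1}$.

*Impartial Culture.* Consider the profiles in which group 1 votes in $\{abc,acb,bac\}$, with $i\ge0.3k$ votes $bac$, and group 2 votes in $\{abc,bac,bca,cba\}$. They elect $a$, and their total probability is $(1-o(1))3^{-k}$.

Let the $i$ voters of group 1 with vote $bac$ revote uniformly in $\{bac,bca,cba,cab\}$. Let the $i'\le k$ voters of group 2 whose vote is not $abc$ revote uniformly in $\{bac,bca\}$. All these voters prefer $b$ to $a$, and $b$ wins with probability $1-4^{-i}$.

The new profile determines which voters revoted. It has $3^{i'}$ possible origins, each of which sends it a fraction $4^{-i}2^{-i'}$ of its mass. The ratio of the mass it receives to its own probability is
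$$(3/2)^{i'}4^{-i}\le\big(1.5\cdot4^{-0.3}\big)^k\le1.$$
Keeping only the successful outcomes therefore gives a flow of mass $(1-o(1))3^{-k}$. $\square$
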